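# Asymptotic Expansion and Extrapolation of Scenario Approximations of Nondegenerate Convex Robust Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the approximation of convex robust programs by independent and identically distributed scenarios. The programs are assumed to be smooth and nondegenerate near finitely many active indices, where the sampling law has a smooth positive density. We prove that the mean of any smooth function of the scenario solution has a complete asymptotic expansion, with explicit exponents and no logarithms. The number of support constraints converges in law to a constant plus a sum of independent Bernoulli variables, whose parameters we identify. The expansion can be extrapolated: a linear combination of solutions of small scenario programs, using $N$ scenarios in all, recovers the robust solution with root mean square error $O(N^{-1/2+\delta})$, for any prescribed $\delta>0$ and any fixed dimension of the index set. In dimension three or more, no method that sees only the sampled constraints has a worst-case exponent larger than $1/2$.

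**Keywords** Robust programming · Scenario approximation · Asymptotic expansion · Support constraints · Extrapolation

## 1 Introduction

This paper concerns the mean error made when a robust program is replaced by a *scenario program*, which retains only $n$ randomly drawn constraints. Seri and Choirat [1] gave general conditions for this error to vanish. In their numerical study of a Chebyshev approximation problem, the error along one random sequence is an irregular sawtooth. Its mean over many replications, however, appears to decay like $n^{-1}$, slightly faster than the rate $n^{-1}\ln n$ suggested by the mesh size.

We ask whether the mean obeys an exact law, and whether that law is precise enough to be extrapolated to $n=\infty$. The difficulty is that the solution is a nonsmooth function of the scenarios, and even the number of constraints that determine it is random.

We answer both questions positively for smooth convex programs that satisfy the usual nondegeneracy conditions of semi-infinite programming, under independent sampling from a smooth positive density. If the index set has dimension $m$, the solution of one program with $N$ scenarios has a mean error of order at least $N^{-2/m}$. Splitting the same scenarios into small programs and extrapolating gives the error $O(N^{-1/2+\delta})$, in which only the constant depends on $m$.

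For deterministic discretizations, error bounds in terms of the mesh size are given in [2, 3]. For random scenarios, the worst-case violation and the error in the optimal value are bounded in [4–6]. Under Lipschitz conditions these bounds have order $n^{-1/m}$, so they already show that the logarithm can be avoided. First-order limit laws based on Poisson processes were obtained for related programs in [7, 8]. These results require less smoothness than ours, but they do not provide the higher-order terms on which extrapolation depends. We know of no earlier complete expansion for scenario solutions, and of no earlier formula for the limit law of the number of support constraints in this class of programs.

## 2 Preliminaries

Our point of view differs from that of the distribution-free theory of scenario programs [9–12]. That theory controls the probability that a new constraint is violated, in terms of the number of *support constraints*, namely those whose removal changes the solution. The law of this number is left unspecified, and prior information on it is needed for conditional statements on the risk [13]. We borrow from [10, 11] the decomposition of an expectation according to the set of support constraints. We then use smoothness to compute each term.

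Two further ideas come from other fields. In stochastic geometry, mean functionals of random polytopes have been expanded by reducing them to integrals of Laplace type [14, 15]. Our Lemma A.2 plays the role that the Blaschke–Petkantschin formula has in that field, and it is close in spirit to the Kac–Rice formula. In statistics, cancelling bias terms by a linear combination is the principle of the generalized jackknife [16], and it has been used to remove the dimension from the rate of entropy estimators [17]. With one decision variable, our problem is essentially the estimation of the endpoint of a distribution [18].

Section 3 states the hypotheses and Sect. 4 defines the approximations. The results are in Sect. 5, and Sect. 6 returns to the example of [1]. Section 7 concludes. Proofs are in Appendix A, and the standard tools they use are in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm and $\Gamma$ for the gamma function. For a vector $q$ of nonnegative integers, $|q|=\sum_jq_j$ and $q!=\prod_jq_j!$. Subscripts on $f$ denote partial derivatives. If $A$ is a symmetric matrix and $\mathbf T$ a subspace, $A_{\mathbf T}$ is the matrix of the restriction of its quadratic form to $\mathbf T$, in an orthonormal basis. An empty determinant equals 1. Constants in $O(\cdot)$ may depend on everything except the sample size.

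## 3 Description of the Problem

Let $Y$ be a random variable with law $\mathbb P$ on $\mathbf Y$. We consider the program

$$
\min_{x\in\mathbf X}c^{\mathrm T}x,\quad\text{subject to}\quad f(x,y)\le0,\quad\forall y\in\mathbf Y,\tag{1}
$$

under the following hypotheses.

**(H1)** The set $\mathbf X\subset\mathbb R^p$ is compact and convex. The set $\mathbf Y\subset\mathbb R^m$, $m\ge1$, is compact and is the support of $\mathbb P$. The function $f$ is continuous, and convex in $x$.

**(H2)** There is a feasible point $\bar x$ in the interior of $\mathbf X$ such that $f(\bar x,\cdot)$ has finitely many zeros $y_1,\dots,y_k$, $k\ge1$, called the *active indices*. Around each $y_j$ there are $C^\infty$ coordinates $(u,s)\in\mathbb R^{m-b_j}\times\mathbb R^{b_j}$, centered at $y_j$, in which:

- $\mathbf Y$ is given by $s\ge0$;
- $\mathbb P$ has a density that extends to a positive $C^\infty$ function near $0$;
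- $f$ extends to a $C^\infty$ function near $(\bar x,0)$;
- at $(\bar x,0)$, the matrix $f_{uu}$ is negative definite and $f_{s_l}<0$ for $l=1,\dots,b_j$.

**(H3)** The vectors $g_j:=f_x(\bar x,y_j)$ are linearly independent, and $c+\sum_j\lambda_jg_j=0$ with all $\lambda_j>0$. Moreover, $Q_{\mathbf T}$ is positive definite, where $\mathbf T:=\{g_1,\dots,g_k\}^\perp$ and

$$
H:=\sum_j\lambda_jf_{xx}(\bar x,y_j),\qquad
M_j:=\lambda_j\,f_{xu}(-f_{uu})^{-1}f_{ux}\big|_{(\bar x,y_j)},\qquad
Q:=H+\sum_jM_j .
$$

We call $d_j:=m+b_j$ the *effective dimension* of $y_j$, and we set $d:=\max_jd_j$. As $t\downarrow0$, the probability that $Y$ is near $y_j$ and $f(\bar x,Y)>-t$ is asymptotic to $v_jt^{d_j/2}$ for a constant $v_j>0$ (see Appendix A).

**Remark 3.1** (i) Under (H1), the constraint in (1) holds for all $y$ if and only if it holds almost surely. Thus (1) is both a semi-infinite and a robust program in the terminology of [1].

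(ii) Apart from the order of smoothness and the condition on $\mathbb P$, (H2) and (H3) are the standard conditions of the local reduction method [19]. They imply that $\bar x$ is the unique solution of (1).

(iii) The matrices $H$ and $M_j$ are positive semidefinite. The first measures the curvature of the individual constraints. The second measures the curvature created by the motion of the $j$th worst-case index as $x$ varies.

## 4 Approximation Schemes

Let $(Y^{(i)})_i$ be independent copies of $Y$, and let $\bar x_n$ be a measurably selected solution of

$$
\min_{x\in\mathbf X}c^{\mathrm T}x,\quad\text{subject to}\quad f\big(x,Y^{(i)}\big)\le0,\quad i=1,\dots,n.\tag{2}
$$

The *violation probability* of $x$ is $V(x):=\mathbb P\{f(x,Y)>0\}$. We denote by $S_n$ the number of support constraints of (2). Having fixed disjoint neighborhoods of the $y_j$, we let $q_{n,j}$ be the number of scenarios in the $j$th neighborhood that are active at $\bar x_n$, and we put $q_n:=(q_{n,1},\dots,q_{n,k})$.

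The expansions will be written in the scale

$$
\varepsilon_\gamma(n):=\frac{n!}{\Gamma(n+1+\gamma)}\sim n^{-\gamma},
\qquad
\gamma\in\mathcal E:=\Big\{\sum_{j=1}^k\frac{2\alpha_j}{d_j}:\ \alpha_j\in\{0,1,2,\dots\}\Big\}.
$$

Since $m\le d_j\le2m$, the set $\mathcal E$ is contained in the set $\mathcal E_m$ of nonnegative integer combinations of $2/m,2/(m+1),\dots,2/(2m)$.

The *extrapolated scheme* of order $K>0$ uses $N$ scenarios as follows. Let $0=\gamma_0<\dots<\gamma_L$ be the elements of $\mathcal E_m$ smaller than $K$, and let $n:=\lceil N^{1/(2K+1)}\rceil$.

1. For each $l=0,\dots,L$, form $\lfloor N/(2^ln)\rfloor$ disjoint blocks of $2^ln$ scenarios. Solve (2) on every block, with the same selection rule, and let $\tilde x_l$ be the average of the solutions.
2. Find weights $\omega_0,\dots,\omega_L$ such that
$$
\sum_l\omega_l=1,\qquad\sum_l\omega_l\,\varepsilon_{\gamma_i}(2^ln)=0,\quad i=1,\dots,L.\tag{3}
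$$
3. Let $\hat x_N$ be the projection of $\sum_l\omega_l\tilde x_l$ on $\mathbf X$.

The weights depend only on $m$, $K$ and $N$. The scheme requires no knowledge of $\mathbf Y$, of $\mathbb P$ or of the active indices.

## 5 Main Results

### 5.1 Expansion of the Mean

The first theorem describes the mean behavior of the scenario solution to all orders.

**Theorem 5.1** *Suppose that* (H1)–(H3) *hold. Let $\varphi:\mathbf X\to\mathbb R$ be bounded, measurable, and $C^\infty$ near $\bar x$. There are numbers $a_\gamma(\varphi)$ such that, for every $K>0$,*

$$
\mathbb E\varphi(\bar x_n)=\varphi(\bar x)+\sum_{\gamma\in\mathcal E,\ 0<\gamma<K}a_\gamma(\varphi)\,\varepsilon_\gamma(n)+O(n^{-K}).\tag{4}
$$

Its first term gives the accuracy of the ordinary scenario program.

**Corollary 5.1** *Suppose that* (H1)–(H3) *hold.*

(a) *We have $\mathbb E\,c^{\mathrm T}(\bar x-\bar x_n)\sim a\,n^{-2/d}$ with $a>0$. If $k=p$, then*
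$$
a=\Gamma(1+2/d)\sum_{j:\,d_j=d}\lambda_jv_j^{-2/d}.
$$

(b) *If $(M_j)_{\mathbf T}\ne0$ for some $j$ with $d_j=d$, then $\mathbb E\|\bar x_n-\bar x\|^2\sim a'n^{-2/d}$ with $a'>0$.*

**Remark 5.1** (i) If all active indices are interior to $\mathbf Y$, the exponents are the multiples of $2/m$. If all lie on a smooth boundary, they are the multiples of $2/(m+1)$.

(ii) In case (b), the root mean square error has order $n^{-1/d}$, but no term of that order occurs in (4).

### 5.2 Support Constraints

Several scenarios can be active near the same $y_j$. Their numbers have a determinantal limit law.

**Theorem 5.2** *Suppose that* (H1)–(H3) *hold. Then $q_n$ converges in law to a vector $q_\infty$ of positive integers with generating function*

$$
\mathbb E\prod_{j=1}^k\tau_j^{\,q_{\infty,j}-1}
=\frac{\det\big(H+\sum_j\tau_jM_j\big)_{\mathbf T}}{\det Q_{\mathbf T}}.\tag{5}
$$

*Let $\beta_1,\dots,\beta_{p-k}\in[0,1]$ be the eigenvalues of $Q_{\mathbf T}^{-1}(\sum_jM_j)_{\mathbf T}$. Then $(S_n,nV(\bar x_n))$ converges in law to $(S,Z)$, where $S-k$ is a sum of independent Bernoulli variables with parameters $\beta_1,\dots,\beta_{p-k}$ and, given $S$, the variable $Z$ has the gamma law with shape $S$ and scale 1.*

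**Remark 5.2** Each $\beta_l$ is the share of curvature, in one principal direction, that comes from the motion of the worst-case indices. If $f$ is affine in $x$, then $H=0$ and $S=p$, in agreement with the law of fully supported programs [10]. For an intermediate case, minimize $x_2$ over a large box subject to
$$
\tfrac12\kappa x_1^2+x_1y-\tfrac12y^2\le x_2,
$$
with $\kappa>0$ and $Y$ uniform on $[-1,1]$. The limiting probability of two support constraints is $1/(1+\kappa)$.

### 5.3 Extrapolation

The last theorem removes the dimension from the exponent and shows how far this can go.

**Theorem 5.3** (a) *Suppose that* (H1)–(H3) *hold, and let $K>0$. The extrapolated scheme is well defined for large $N$, and*

$$
\big(\mathbb E\|\hat x_N-\bar x\|^2\big)^{1/2}=O\big(N^{-\frac12+\frac1{4K+2}}\big),
\qquad
V(\hat x_N)=O_{\mathbb P}\big(N^{-\frac{mK}{4K+2}}\big).
$$

(b) *Let $m\ge3$. There are a family of programs satisfying* (H1)–(H3) *and a constant $\kappa>0$ with the following property. Every estimator of $\bar x$ that depends only on the functions $f(\cdot,Y^{(i)})$, $i\le N$, has mean square error at least $\kappa/N$ for some member of the family. The first bound in* (a) *holds uniformly over this family.*

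**Remark 5.3** (i) By Corollary 5.1(a), $\hat x_N$ converges faster than $\bar x_N$ whenever $d\ge5$ and $K$ is large. In the case of Corollary 5.1(b), this is true in root mean square as soon as $d\ge3$.

(ii) If $m\ge5$ and $K>2$, then $NV(\hat x_N)\to0$ in probability, whereas $NV(\bar x_N)$ converges in law to a positive variable.

(iii) Part (b) covers every procedure that accesses the problem only by solving scenario programs on subsets of the sample. It does not cover methods that use the indices $Y^{(i)}$ themselves, or a formula for $f$.

## 6 An Example

The example in [1, Sect. 6] is the uniform approximation of $\sin(2\pi y)$ on $[0,1]$ by a cubic polynomial $P$:

$$
\min_{P,\,e}\ e,\quad\text{subject to}\quad|\sin(2\pi y)-P(y)|-e\le0,\quad\forall y\in[0,1].
$$

We take uniform scenarios and let $\mathbf X$ be a box with the solution in its interior. We consider both degree at most three and degree at most four. By symmetry, the two problems have the same value $\bar e$ and the same optimal residual $h$. This residual has six extremal points $0=y_1<\dots<y_6=1$. Let the weights $\lambda_j$ be proportional to $\prod_{i\ne j}|y_i-y_j|^{-1}$ and sum to one. Put $A:=\lambda_1|h'(0)|$, and let $\bar e_n$ be the value of the scenario program.

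**Proposition 6.1** (a) *In degree four,* (H1)–(H3) *hold, and there is a complete asymptotic expansion*
$$
\mathbb E(\bar e-\bar e_n)\sim\frac{2A}{n+1}+\frac{a_2}{(n+1)(n+2)}+\frac{a_3}{(n+1)(n+2)(n+3)}+\cdots.
$$

(b) *In degree three, $n\,\mathbb E(\bar e-\bar e_n)\to A$.*

The coefficients reported in [1] give $y_2\approx0.103$, $y_3\approx0.353$, $\lambda_1\approx0.092$ and $|h'(0)|\approx4.71$. The mean error in the value of the cubic problem is therefore approximately $0.43/n$, which confirms the rate observed there.

The cubic problem has six active indices and five variables, so (H3) fails. Part (b) has a separate proof, and we claim only the leading term for it.

## 7 Concluding Remarks

For smooth nondegenerate convex programs with independent scenarios, the mean of the scenario solution is regular to all orders. This allows one to approach the robust solution at nearly the Monte Carlo rate by solving only scenario programs. The same computation gives the limit law of the number of support constraints.

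The results are asymptotic. The extrapolation weights can be large when $m$ or $K$ is large, and we make no claim about the sample size at which extrapolation becomes preferable. Dependent scenarios, and complete expansions when the multipliers are not unique, are not treated.

## Appendix A: Proofs

We first choose local coordinates, and then derive an exact formula for the law of $\bar x_n$ near $\bar x$.

**Local coordinates.** Suppose that a scenario falls near $y_j$ and has coordinates $(u,s)$. For each $l$, draw independently a uniform point $\zeta_l$ on the circle of radius $\sqrt{s_l}$ in $\mathbb R^2$. Record $\eta=(u,\zeta_1,\dots,\zeta_{b_j})\in\mathbb R^{d_j}$ in place of the scenario. Its constraint is $f(x,u,\|\zeta_1\|^2,\dots,\|\zeta_{b_j}\|^2)\le0$, so program (2) is unchanged.

The density of $\eta$ is $\pi^{-b_j}$ times the original density evaluated at $s_l=\|\zeta_l\|^2$. It is thus smooth and positive near $0$. At $(\bar x,0)$ we have $f_\eta=0$ and $f_{x\zeta}=0$. The matrix $f_{\eta\eta}$ is block diagonal with blocks $f_{uu}$ and $2f_{s_l}I_2$, so it is negative definite. We may therefore treat $y_j$ as an interior nondegenerate maximizer in dimension $d_j$. We keep the letters $y$, $Y$ and $\mathbb P$ for the new index and its law.

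Theorem B.1 provides smooth $\psi_j$ and $\Psi_j$ with

$$
f\big(x,\Psi_j(x,z)\big)=\psi_j(x)-\|z\|^2.\tag{6}
$$

By compactness, for $x$ near $\bar x$, every index with $f(x,y)\ge0$ has the form $\Psi_j(x,z)$ with $z$ small. Let $\rho_j(x,z)$ be the density of $\mathbb P$ in the coordinate $z$. The constant $v_j$ of Sect. 3 is then $\rho_j(\bar x,0)$ times the volume of the unit ball of $\mathbb R^{d_j}$.

Set $G_j(x,z):=f_x(x,\Psi_j(x,z))$ and $C_j:=\partial_zG_j(\bar x,0)$. We have

$$
\nabla\psi_j(x)=G_j(x,0),\qquad
\sum_j\lambda_j\nabla^2\psi_j(\bar x)=Q,\qquad
M_j=\tfrac12\lambda_jC_jC_j^{\mathrm T}.\tag{7}
$$

The first two identities follow by differentiating along the critical point $\Psi_j(x,0)$. For the third, put $D=\partial_z\Psi_j(\bar x,0)$. Equation (6) gives $D^{\mathrm T}f_{\eta\eta}D=-2I$, so $(-f_{\eta\eta})^{-1}=DD^{\mathrm T}/2$, while $C_j=f_{x\eta}D$.

Near $\bar x$, the constraints of (1) reduce to $\psi_j(x)\le0$. By (7), (H3) gives the second-order sufficient condition for this reduced program. Hence $\bar x$ is a strict local solution and, by convexity, the unique solution.

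**Lemma A.1** *Suppose that* (H1) *holds and that $\bar x$ is the unique solution of* (1). *For every open neighborhood $\mathbf O$ of $\bar x$, the probability that* (2) *has a solution outside $\mathbf O$ is exponentially small in $n$.*

*Proof* Every point of the compact set $\{x\in\mathbf X\setminus\mathbf O:c^{\mathrm T}x\le c^{\mathrm T}\bar x\}$ is infeasible for (1). By continuity, it has a neighborhood whose points all violate every constraint in some set of indices of positive probability. Extract a finite subcover. Except with exponentially small probability, the sample meets each of the corresponding sets of indices. Since $\bar x$ is feasible for (2), the claim follows. □

**Parametrization of the optimality conditions.** Let $q$ be a vector of $k$ positive integers. For $j\le k$ and $i\le q_j$, let $\theta_{ji}$ be a unit vector in $\mathbb R^{d_j}$, and let $w_{ji}\ge0$ satisfy $\sum_iw_{ji}=1$. We write $\mathrm d\theta$ for the product of the surface measures (counting measure if $d_j=1$), and $\mathrm dw=\prod_j\prod_{i\ge2}\mathrm dw_{ji}$. For $r\in\mathbb R^k$, consider the following system in $(x,\Lambda)\in\mathbb R^p\times\mathbb R^k$:

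$$
c+\sum_j\Lambda_j\sum_iw_{ji}G_j(x,r_j\theta_{ji})=0,
\qquad
\psi_j(x)-r_j^2=0,\quad j=1,\dots,k.\tag{8}
$$

At $r=0$ this is the Karush–Kuhn–Tucker (KKT) system of the reduced program. Its Jacobian at $(\bar x,\lambda)$ is $\left(\begin{smallmatrix}Q&g\\g^{\mathrm T}&0\end{smallmatrix}\right)$, with $g=(g_1,\dots,g_k)$, and is nonsingular by (H3). For other $r$, the system differs from this one by $O(\|r\|)$ in the $C^1$ norm, uniformly in $q,\theta,w$.

The implicit function theorem thus gives a neighborhood $\mathbf W$ of $(\bar x,\lambda)$ and a number $\delta>0$, both independent of $q,\theta,w$, such that (8) has exactly one solution in $\mathbf W$ for every $r\in(-\delta,\delta)^k$. This solution is $C^\infty$ in $(r,\theta,w)$, and the Jacobian $B$ of (8) in $(x,\Lambda)$ is nonsingular there. We take $\mathbf W$ so small that $\Lambda>0$ on it.

At this solution, define

$$
y_{ji}:=\Psi_j(x,r_j\theta_{ji}),\qquad
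\mu_{ji}:=\Lambda_jw_{ji},\qquad
H_\mu:=\sum_{j,i}\mu_{ji}f_{xx}(x,y_{ji}).
$$

Let $U$ be the $p\times|q|$ matrix whose columns are, for each $j$,

$$
G_j(x,r_j\theta_{j1})\qquad\text{and}\qquad
\frac{G_j(x,r_j\theta_{ji})-G_j(x,r_j\theta_{j1})}{r_j},\quad i=2,\dots,q_j.
$$

The quotients extend smoothly to $r_j=0$. With the bordered determinant $\Delta$ of Appendix B.3, put

$$
J_q(r,\theta,w):=\frac{\Delta(H_\mu,U)}{|\det B|}\prod_j\Big(\frac{\Lambda_j}{2}\Big)^{q_j-1}\prod_{j,i}\rho_j(x,r_j\theta_{ji}).\tag{9}
$$

This function is smooth, and it vanishes if $|q|>p$. It is nonnegative because $H_\mu$ is positive semidefinite. Convexity is essential here: it allows us to drop an absolute value that could otherwise destroy smoothness.

Let $\sigma_j$ be the map that changes the signs of $r_j$ and of $\theta_{j1},\dots,\theta_{jq_j}$. It preserves (8) and only changes the signs of some columns of $U$. Hence $x$ and $J_q$ are invariant under every $\sigma_j$.

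By (6), for $r\ge0$ we have

$$
V(x)=\sum_jR_j^{d_j},\qquad\text{where}\quad
R_j:=r_j\Big(\int_{\|z\|<1}\rho_j(x,r_jz)\,\mathrm dz\Big)^{1/d_j}.\tag{10}
$$

The map $(r,\theta,w)\mapsto(R,\theta,w)$ is smooth for $r$ of any sign and commutes with the $\sigma_j$. At $r=0$ we have $\partial R/\partial r=\operatorname{diag}(v_j^{1/d_j})$. We decrease $\delta$ so that $r\mapsto R$ is a diffeomorphism of $(-\delta,\delta)^k$ onto its image, for all $\theta,w$ and all $q$ with $|q|\le p$.

Finally, we choose an open ball $\mathbf O\subset\mathbf X$ around $\bar x$ on which $\psi_j<\delta^2/4$ and the following holds. Suppose that $x\in\mathbf O$ and
$$
c+\sum_a\mu_af_x(x,y^a)=0,
$$
with finitely many $\mu_a>0$ and $f(x,y^a)=0$. If $\Lambda_j$ is the total weight of the indices $y^a$ near $y_j$, then $(x,\Lambda)\in\mathbf W$.

To see that a small ball has this property, take $\xi$ with $g_j^{\mathrm T}\xi=-1$ for all $j$. Each $f_x(x,y^a)$ is close to some $g_j$, so multiplication by $\xi$ gives $\sum_a\mu_a\le2c^{\mathrm T}\xi$. It follows that $\sum_j(\Lambda_j-\lambda_j)g_j$ is small, and linear independence shows that $\Lambda$ is close to $\lambda$. The same $\xi$ verifies the Mangasarian–Fromovitz condition, so every solution of (2) in $\mathbf O$ has KKT multipliers.

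**Lemma A.2** *Almost surely, if* (2) *has a solution in $\mathbf O$, then this solution is unique, all $q_{n,j}$ are positive, and $S_n=|q_n|\le p$. If $\varphi$ is bounded, measurable and zero outside $\mathbf O$, then for $n\ge|q|$,*

$$
\mathbb E\big[\varphi(\bar x_n)\mathbf 1\{q_n=q\}\big]
=\frac{n!}{(n-|q|)!\,q!}\iiint\varphi(x)\big(1-V(x)\big)^{n-|q|}J_q\prod_jr_j^{q_jd_j-1}\,\mathrm dr\,\mathrm d\theta\,\mathrm dw,\tag{11}
$$

*where $r$ ranges over $(0,\delta)^k$ and $x$ is given by* (8).

*Proof* *Step 1: the Jacobian.* Let $\Theta_q$ map $(r,\theta,w)$ to $(y_{ji})$. Both spaces have dimension $\sum_jq_jd_j$. We claim that, for $r>0$, the absolute Jacobian of $\Theta_q$ times the product of the densities at the $y_{ji}$ equals $J_q\prod_jr_j^{q_jd_j-1}$.

Regard $x$, $\mu$ and $y=(y_{ji})$ as free variables, and set
$$
\Phi:=\Big(c+\sum_{j,i}\mu_{ji}f_x(x,y_{ji}),\ \big(f(x,y_{ji})\big)_{j,i}\Big).
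$$
We compute the absolute Jacobian of the map $(\Phi,y)$ in two coordinate systems, at a point given by (8).

In the coordinates $(x,\mu,y)$, it equals $\Delta(H_\mu,U')$, where $U'$ has columns $f_x(x,y_{ji})$. Subtracting column $(j,1)$ from the columns $(j,i)$, $i\ge2$, gives
$$
\Delta(H_\mu,U')=\Delta(H_\mu,U)\prod_jr_j^{2(q_j-1)}.
$$

For the second system, write $\mu_{ji}=\Lambda_jw_{ji}$ and $y_{ji}=\Psi_j(x,t_{ji}\theta_{ji})$, with $t_{ji}>0$ and $t_{j1}=r_j$. In these coordinates, the measure $\mathrm dx\,\mathrm d\mu\prod\mathbb P(\mathrm dy_{ji})$ has density
$$
\prod_j\Lambda_j^{q_j-1}\prod_{j,i}\rho_j(x,t_{ji}\theta_{ji})\,t_{ji}^{d_j-1}.
$$
Split the coordinates into $(x,\Lambda,(t_{ji})_{i\ge2})$ and $(r,\theta,w)$. The last components of $\Phi$ are now $\psi_j(x)-t_{ji}^2$. After subtracting component $(j,1)$ from the components $(j,i)$, $i\ge2$, the derivative of $\Phi$ in the first group of coordinates is block triangular. Its absolute determinant is $|\det B|\prod_j(2r_j)^{q_j-1}$.

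The Schur complement of this block in the derivative of $(\Phi,y)$ is the derivative of $y$ along $\{\Phi=0\}$, which is the derivative of $\Theta_q$. By the chain rule, the quantity in the claim therefore equals
$$
\frac{\Delta(H_\mu,U)}{|\det B|}\prod_j\frac{r_j^{2(q_j-1)}\,\Lambda_j^{q_j-1}\,r_j^{q_j(d_j-1)}}{(2r_j)^{q_j-1}}\prod_{j,i}\rho_j(x,r_j\theta_{ji})
=J_q\prod_jr_j^{q_jd_j-1}.
$$

*Step 2: counting KKT pairs.* Say that a KKT pair $(x,\mu)$ of (2), with $x\in\mathbf O$, has type $q$ if $q_j$ scenarios near $y_j$ have a positive multiplier. By the choice of $\mathbf O$, all $q_j$ are positive. Order these scenarios within each group. The pair then yields a solution of (8) in $\mathbf W$, with $r_j=\psi_j(x)^{1/2}$, and $\Theta_q(r,\theta,w)$ is the ordered list of scenarios.

The image under $\Theta_q$ of the set where some $r_j=0$ is null. Thus, almost surely, every such pair has $r>0$, and $(r,\theta,w)$ is determined by the pair and the ordering. Conversely, consider a preimage of a list of scenarios with $r>0$, $w>0$ and $x\in\mathbf O$. It defines a KKT pair exactly when $x$ satisfies the other $n-|q|$ constraints. Given the list, this has probability $(1-V(x))^{n-|q|}$.

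There are $n!/(n-|q|)!$ ordered lists, and each pair is counted $q!$ times. By Step 1 and Theorem B.2, the right side of (11) is the expected sum of $\varphi(x)$ over all KKT pairs of type $q$.

*Step 3: uniqueness.* Take $\varphi=\mathbf 1_{\mathbf O}$. The expectations in Step 2 are finite, so almost surely there are finitely many KKT pairs with $x\in\mathbf O$. The solution set of (2) is convex, and so is the set of multipliers at a solution. Since $\mathbf O$ is open, a solution in $\mathbf O$ must be the only solution and must have only one multiplier vector.

By (6), $\mathbb P\{f(x,Y)=0\}=0$ for $x\in\mathbf O$. Requiring the other constraints in Step 2 to hold strictly therefore leaves the expectation unchanged. Hence, almost surely, all active scenarios have positive multipliers, and the type is $q_n$. This proves (11), and also $|q_n|\le p$.

By convexity, removing an inactive constraint does not change the solution. Removing an active one does, since otherwise there would be a second multiplier vector. Thus $S_n=|q_n|$. □

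**Proof of Theorem 5.1** Multiply $\varphi$ by a smooth cutoff that equals 1 near $\bar x$. By Lemma A.1, this changes $\mathbb E\varphi(\bar x_n)$ by an exponentially small amount. We may thus suppose that $\varphi$ is smooth and has compact support in $\mathbf O$.

Fix $q$ with $|q|\le p$. In (11), change variables from $r$ to $R$, and define

$$
F_q(R):=\iint\varphi(x)\,J_q\prod_j\Big(\frac{r_j}{R_j}\Big)^{q_jd_j-1}\Big(\det\frac{\partial R}{\partial r}\Big)^{-1}\mathrm d\theta\,\mathrm dw.
$$

By (10), the ratios $r_j/R_j$ are smooth and positive. The integrand vanishes unless all $|r_j|\le\delta/2$, so it extends by zero to a smooth function of $R\in\mathbb R^k$. It is invariant under every $\sigma_j$, and so is $\mathrm d\theta$. Consequently $F_q$ is smooth and *even in each variable*. Equation (11) becomes

$$
\mathbb E\big[\varphi(\bar x_n)\mathbf 1\{q_n=q\}\big]
=\frac{n!}{(n-|q|)!\,q!}\int_{\mathbf D}\Big(1-\sum_jR_j^{d_j}\Big)^{n-|q|}F_q(R)\prod_jR_j^{q_jd_j-1}\,\mathrm dR,\tag{12}
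$$

where $\mathbf D:=\{R\ge0:\sum_jR_j^{d_j}\le1\}$.

Take an integer $\ell\ge Kd/2$. By Taylor's formula and evenness, on $\mathbf D$,
$$
F_q(R)=\sum_{|\alpha|<\ell}F_{q,\alpha}\prod_jR_j^{2\alpha_j}+O\Big(\sum_jR_j^{2\ell}\Big).
$$
By the Dirichlet integral (15), replacing $F_q$ with $\prod_jR_j^{2\alpha_j}$ on the right side of (12) gives exactly

$$
\varepsilon_\gamma(n)\prod_j\frac{\Gamma(q_j+2\alpha_j/d_j)}{q_j!\,d_j},
\qquad\gamma=\sum_j\frac{2\alpha_j}{d_j}.\tag{13}
$$

In particular, the remainder contributes $O(n^{-2\ell/d})=O(n^{-K})$. We sum over the finitely many $q$ and collect equal exponents. The constant term is $\varphi(\bar x)$ by Lemma A.1, and (4) follows. □

**Proof of Theorem 5.2** Let $\pi_q$ be the coefficient of $\prod_j\tau_j^{q_j-1}$ on the right side of (5). These numbers sum to 1 and vanish for $|q|>p$. Take for $\varphi$ a smooth cutoff supported in $\mathbf O$ and equal to 1 near $\bar x$. We compute $F_q(0)$.

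At $r=0$ we have $H_\mu=H$, $\Lambda=\lambda$ and $|\det B|=\Delta(Q,g)$. The columns of $U$ are $g_j$ and $C_j(\theta_{ji}-\theta_{j1})$, $i\ge2$. Let the $\theta_{ji}$ be independent and uniform. The function $\Delta(H,\cdot)$ is a quadratic form in the exterior product of the columns, and
$$
\bigwedge_{i\ge2}(\theta_{ji}-\theta_{j1})=\sum_{a=1}^{q_j}(-1)^{a-1}\bigwedge_{i\ne a}\theta_{ji}.
$$
When we expand the quadratic form, each cross term is odd in one of the $\theta_{ji}$ and has mean zero. The $\prod_jq_j$ diagonal terms have equal means.

By property (ii) of Appendix B.3, a diagonal term is linear in each matrix $C_j\theta_{ji}\theta_{ji}^{\mathrm T}C_j^{\mathrm T}$ that occurs in it. Its mean is obtained by replacing this matrix with $C_jC_j^{\mathrm T}/d_j$. For each $j$, the $q_j-1$ resulting matrices coincide, which produces a factor $(q_j-1)!$ when their variables are merged into one. Using (7), and then property (iii), we obtain

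$$
\frac{\mathbb E\,\Delta(H,U)}{\Delta(Q,g)}\prod_j\Big(\frac{\lambda_j}{2}\Big)^{q_j-1}
=\pi_q\prod_jq_j!\,d_j^{1-q_j}.
$$

The area of the unit sphere of $\mathbb R^{d_j}$ times $\rho_j(\bar x,0)$ is $d_jv_j$. The $j$th simplex has volume $1/(q_j-1)!$. The change from $r$ to $R$ contributes $\prod_jv_j^{-q_j}$ at the origin. Therefore

$$
F_q(0)=\pi_q\prod_jq_jd_j.\tag{14}
$$

Let $\chi$ be bounded and continuous. By (10) and (11), formula (12) remains valid with the factor $\chi(nV(\bar x_n))$ on the left and $\chi(n\sum_jR_j^{d_j})$ on the right. Substitute $t_j=nR_j^{d_j}$. For $n\ge2p$, we have $(1-\sum_jt_j/n)^{n-|q|}\le\exp(-\sum_jt_j/2)$ on the domain. Dominated convergence, (14) and Lemma A.1 give

$$
\mathbb E\big[\chi(nV(\bar x_n))\mathbf 1\{q_n=q\}\big]\longrightarrow
\pi_q\int_{\mathbb R_+^k}\chi\Big(\sum_jt_j\Big)\prod_j\frac{t_j^{q_j-1}e^{-t_j}}{(q_j-1)!}\,\mathrm dt.
$$

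This proves (5) and the conditional gamma law, because $S_n=|q_n|$ with probability tending to one. When all $\tau_j$ equal $\tau$, the right side of (5) is $\prod_l(1-\beta_l+\beta_l\tau)$. This identifies the law of $S$. □

**Proof of Corollary 5.1** The smallest positive element of $\mathcal E$ is $2/d$. In (13), it arises only from the monomials $R_j^2$ with $d_j=d$.

(a) Choose $j$ with $d_j=d$. By linear independence, there is a smooth curve $x(t)$ starting at $\bar x$ with $\psi_j(x(t))=t$ and $\psi_i(x(t))=0$ for $i\ne j$. For small $t>0$,
$$
c^{\mathrm T}(\bar x-x(t))=\lambda_jt+O(t^2),\qquad V(x(t))=O(t^{d/2}).
$$
For $t=n^{-2/d}$, the point $x(t)$ is thus feasible for (2) with probability bounded away from zero. Since $c^{\mathrm T}(\bar x-\bar x_n)$ is always nonnegative, the coefficient $a$ is positive.

If $k=p$, only $q=(1,\dots,1)$ occurs, and $(\psi_1,\dots,\psi_k)$ is a local diffeomorphism. Hence $c^{\mathrm T}(\bar x-x)=\sum_j\lambda_jr_j^2+O(\|r\|^4)$. The formula for $a$ follows from (10), (13) and (14).

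(b) Let $\xi_j:=\partial x/\partial r_j$ at $r=0$. For $\varphi(x)=\|x-\bar x\|^2$, the coefficient of $R_j^2$ in $F_q$ is a positive multiple of
$$
\iint\|\xi_j\|^2J_q(0,\theta,w)\,\mathrm d\theta\,\mathrm dw\ \ge0.
$$
Differentiating (8) shows that $\xi_j=0$ only if $C_j\sum_iw_{ji}\theta_{ji}$ is orthogonal to $\mathbf T$. If $(M_j)_{\mathbf T}\ne0$, this confines $\sum_iw_{ji}\theta_{ji}$ to a proper subspace, which happens only on a null set. The integral is then positive for any $q$ with $\pi_q>0$, so $a'>0$. □

**Proof of Theorem 5.3** (a) Multiply the equation for $\gamma_i$ in (3) by $n^{\gamma_i}$. The right side is unchanged, and the matrix converges to the nonsingular Vandermonde matrix $(2^{-l\gamma_i})_{i,l}$. The weights therefore exist and are bounded for large $n$.

Apply Theorem 5.1 to the coordinates of $x$. By (3), the bias of $\sum_l\omega_l\tilde x_l$ is $O(n^{-K})$. Each $\tilde x_l$ is an average of $\lfloor N/(2^ln)\rfloor$ independent bounded vectors, so its root mean square deviation from its mean is $O((n/N)^{1/2})$. Projection on $\mathbf X$ does not increase the distance to $\bar x$. By the triangle inequality,
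$$
\big(\mathbb E\|\hat x_N-\bar x\|^2\big)^{1/2}=O\big(n^{-K}+(n/N)^{1/2}\big)=O\big(N^{-K/(2K+1)}\big).
$$
Equation (6) and $d_j\ge m$ give $V(x)=O(\|x-\bar x\|^{m/2})$ near $\bar x$. The second bound follows.

(b) Take $p=1$, $c=1$, $\mathbf X=[-2,2]$ and $\mathbf Y=\{y\in\mathbb R_+^m:\Sigma(y)\le1\}$, where $\Sigma(y)$ is the sum of the coordinates of $y$. Let $\mathbb P$ have density proportional to $(1-\Sigma(y))^2$. For $\tau\in[0,1]$, put
$$
f^\tau(x,y):=\tau-\Sigma(y)-x.
$$
Hypotheses (H1)–(H3) hold with $\bar x=\tau$ and the single active index $0$. A change of $\tau$ translates every scenario solution by the same amount. Since the weights sum to one, the first bound in (a) is uniform in $\tau$.

Observing a constraint amounts to observing $\tau-\Sigma(Y)$. The square root of the density of $\Sigma(Y)$ is proportional to $t^{(m-1)/2}(1-t)$ on $[0,1]$ and is zero elsewhere. For $m\ge3$, it is Lipschitz on $\mathbb R$. The squared Hellinger distance between the laws of one observation under $0$ and under $\tau$ is thus $O(\tau^2)$. The total variation distance between the laws of $N$ observations is then $O(\sqrt N\,\tau)$.

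Choose $\tau=\tau_0/\sqrt N$, with $\tau_0\in(0,1]$ so small that this distance is at most $1/2$. Under one of the two parameters, any estimator errs by at least $\tau/2$ with probability at least $1/4$. Its mean square error is then at least $\tau_0^2/(16N)$. □

**Proof of Proposition 6.1** We use the uniqueness and alternation theorems of Chebyshev approximation [20]. Put $t=y-1/2$. The best polynomial of degree at most four is unique, hence odd in $t$, hence of degree at most three. So the two problems have the same residual $h$.

The derivative $h'$ is $-2\pi\cos(2\pi t)$ plus an affine function of $t^2$. It is a strictly concave function of $t^2\in[0,1/4]$, because $\sin z/z$ is strictly decreasing on $[0,\pi]$. It therefore vanishes for at most two values of $t^2$. On the other hand, $h$ has six alternation points, at least four of which are interior. Thus $h'$ has exactly four zeros, all interior and simple. The extremal points are these zeros and the two endpoints, and $h'(0)=h'(1)\ne0$.

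(a) Hypotheses (H1) and (H2) now follow, with $d_j=2$ at the endpoints and $d_j=1$ elsewhere. Up to a factor, $P\mapsto\sum_j(-1)^j\lambda_jP(y_j)$ is the only combination of evaluations at the $y_j$ that annihilates all quartics. It follows that the $\lambda_j$ are the multipliers and that the six gradients are independent. Since $k=p=6$, (H3) holds. The exponents are integers, $\lambda_1=\lambda_6$, and $v_1=v_6=1/|h'(0)|$. Theorem 5.1 and Corollary 5.1(a) give the result.

(b) For $z_1<\dots<z_5$, let the weights $\lambda_i(z)$ be proportional to $\prod_{l\ne i}|z_l-z_i|^{-1}$ and sum to one. The functional $P\mapsto\sum_i(-1)^i\lambda_i(z)P(z_i)$ annihilates cubics. If the $z_i$ are scenarios at which $h$ alternates in sign, we obtain
$$
\bar e-\bar e_n\le\sum_i\lambda_i(z)\big(\bar e-|h(z_i)|\big).
$$
Equality holds if the $z_i$ are also alternation points of the scenario residual.

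By Lemma A.1, outside an event of exponentially small probability, the scenario solution is in any prescribed neighborhood of $\bar x$. It is then interior to $\mathbf X$, and its residual has five alternation points. These are close to extremal points of $h$ of the same sign, and hence close to either $(y_1,\dots,y_5)$ or $(y_2,\dots,y_6)$. The weights of the first list are proportional to $\lambda_j(1-y_j)$, and these numbers sum to $1/2$ by symmetry. In either list, the endpoint therefore has weight $2\lambda_1$.

Let $D_n$ be the distance from the sample to $\{0,1\}$, and fix $\epsilon>0$. Keeping only the endpoint term in the equality gives a lower bound. For an upper bound, take the list whose endpoint is nearer to the sample, and use the scenarios nearest to its five points. Outside an event of exponentially small probability,
$$
(2A-\epsilon)D_n\le\bar e-\bar e_n\le(2A+\epsilon)D_n+O\Big(\sum_{j=2}^5\min_{i\le n}|Y^{(i)}-y_j|^2\Big).
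$$
The error is bounded, $\mathbb ED_n=1/(2n+2)$, and the last term has mean $O(n^{-2})$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ completes the proof. □

## Appendix B: Some Mathematical Tools

### B.1 Morse Lemma with Parameters

**Theorem B.1** ([21, Appendix C.6]) *Let $F(x,\eta)$ be $C^\infty$ near $(\bar x,0)$. Suppose that, at this point, $F_\eta=0$ and $F_{\eta\eta}$ is negative definite. Then there are a $C^\infty$ function $\psi$ and a local $C^\infty$ diffeomorphism $(x,z)\mapsto(x,\Psi(x,z))$, fixing $(\bar x,0)$, such that $F(x,\Psi(x,z))=\psi(x)-\|z\|^2$.*

### B.2 Two Integral Formulas

The area formula below follows from [22, Sect. 3.3] by using local charts.

**Theorem B.2** *Let $\Theta$ be a smooth map from a Riemannian manifold of dimension $\nu$ into $\mathbb R^\nu$, and let $\chi\ge0$ be measurable. Then*
$$
\int_{\mathbb R^\nu}\sum_{\omega\in\Theta^{-1}(y)}\chi(\omega)\,\mathrm dy=\int\chi(\omega)\,|\det D\Theta(\omega)|\,\mathrm d\omega.
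$$
*In particular, $\Theta$ maps null sets to null sets.*

For $\nu\ge0$ and $\kappa_j>0$, the substitution $t_j=R_j^{d_j}$ in Dirichlet's integral gives

$$
\int_{\mathbf D}\Big(1-\sum_jR_j^{d_j}\Big)^{\nu}\prod_jR_j^{d_j\kappa_j-1}\,\mathrm dR
=\frac{\Gamma(\nu+1)}{\Gamma(\nu+1+\sum_j\kappa_j)}\prod_j\frac{\Gamma(\kappa_j)}{d_j}.\tag{15}
$$

### B.3 Bordered Determinants

For a positive semidefinite $p\times p$ matrix $A$ and a matrix $U$ with columns $U_1,\dots,U_l\in\mathbb R^p$, define
$$
\Delta(A,U):=(-1)^l\det\begin{pmatrix}A&U\\U^{\mathrm T}&0\end{pmatrix}.
$$
We use three properties.

(i) $\Delta(A,U)$ is a nonnegative quadratic form in $U_1\wedge\dots\wedge U_l$. In particular, it vanishes if $l>p$.

(ii) $\Delta(A,U)$ is the coefficient of $t_1\cdots t_l$ in $\det(A+\sum_at_aU_aU_a^{\mathrm T})$. This coefficient is linear in each matrix $U_aU_a^{\mathrm T}$.

(iii) If the columns of $U$ are independent and $\mathbf T=\ker U^{\mathrm T}$, then $\Delta(A,U)=\det(U^{\mathrm T}U)\det A_{\mathbf T}$.

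For invertible $A$, we have $\Delta(A,U)=\det A\,\det(U^{\mathrm T}A^{-1}U)$. Properties (i) and (ii) then follow from the Cauchy–Binet formula and the matrix determinant lemma, and they extend to singular $A$ by continuity. Property (iii) follows by computing in an orthonormal basis adapted to $\mathbf T$.
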